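# Beyond Involutive Markov Chain Monte Carlo: An Exponential Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference engines for probabilistic programs need Markov kernels that are correct for every target density. The standard way to build such kernels is to compose involutive updates on an extended space. This recipe covers Metropolis–Hastings, Hamiltonian Monte Carlo, their persistent variants and their nonparametric extensions. We show that it can be exponentially suboptimal. We construct a sampler that is exactly invariant for every target and evaluates the density $O(m^3)$ times per step. On a random family of targets it mixes in 100 steps from every starting point. On the same family, every involutive sampler that is correct for all targets needs $2^{\Omega(m)}$ steps or $2^{\Omega(m)}$ expected evaluations per step. The obstruction is time reversal, whose cost we determine. A correct sampler that makes $q$ evaluations can be reversed with $O(q3^q)$ expected evaluations, and $2^{\Omega(q)}$ are sometimes necessary.

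## 1 Introduction

A *probabilistic programming language* lets its user write an arbitrary model and leaves inference to a general-purpose engine. The engine sees the program through its density on execution traces, which it evaluates by running the program. A Markov chain Monte Carlo (MCMC) engine therefore needs a transition rule that preserves the posterior whatever the density turns out to be. We call such a rule ***universal***.

The established source of universal rules is *involutive MCMC* (iMCMC) (Tierney, 1998; Neklyudov et al., 2020; Cusumano-Towner et al., 2020). Mak, Zaiser and Ong (2022) extended it to programs with unboundedly many random choices. They also showed how to compose the resulting NP-iMCMC kernels into faster, nonreversible samplers. The framework covers so many algorithms that Andrieu, Lee and Livingstone (2020) call its name "perhaps a tautology". Does a designer who works only within it give anything up?

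There is a tempting argument that little is lost. If $P$ is an invariant kernel with time reversal $P^*$, then $(P+P^*)/2$ is reversible and has the same conductance. Its relaxation time is therefore at most of the order of the squared mixing time of $P$. The same reasoning limits the gain from lifting a reversible chain to about a square root (Chen, Lovász and Pak, 1999). However, the argument ignores the cost of simulating $P^*$. We show that this cost can be exponential, and that no other involutive sampler need be able to take the place of $P$.

**Contributions.** We introduce ***one-way MCMC***, a universal sampler whose steps cannot be undone efficiently (Sec. 3). We exhibit targets on which it mixes in a constant number of steps, while every universal involutive sampler takes exponential time (Thm. 4.1). The competitor may use auxiliary variables, persistence, any number of composed updates and unlimited computation. It may be designed for these targets, and it may be arbitrarily slow on all others. Conversely, we show that every universal sampler can be reversed at a cost that is singly exponential in its number of evaluations, and that this is optimal (Thm. 4.3).

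The separation is unconditional in the black-box model. The targets are constructed for the purpose, and we claim no speed-up on everyday statistical models.

*Full proofs are in Appendices A–D.*

**Notation.** We write $[n]=\{1,\dots,n\}$. Distances between laws are in total variation. The parameter $m$ is a sufficiently large even integer, and all implied constants are absolute.

## 2 Background

### 2.1 Target densities and samplers

It suffices to consider programs that toss exactly $d$ fair coins and assign a positive weight to every outcome. Such programs terminate and are integrable. A ***target*** is then a function $w:X\to(0,\infty)$ on the finite trace space $X=\{0,1\}^d$, and its posterior is $\pi_w\propto w$.

**Definition 2.1.** A ***sampler*** $P$ is a randomised algorithm that receives $x\in X$, adaptively evaluates $w$ at points of $X$, and almost surely returns a point of $X$. By convention it evaluates $w$ at its input and at its output. Its kernel is written $P_w$. The sampler is ***universal*** if $\pi_wP_w=\pi_w$ for every $w$. It is ***reversible*** if $w(x)P_w(x,y)=w(y)P_w(y,x)$ for all $w,x,y$.

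Only evaluations of $w$ are charged.

### 2.2 Involutive MCMC

An iMCMC update acts on a pair $(x,v)$, where $v$ is an auxiliary variable with conditional law $K(x,\cdot)$. It applies an involution to the pair and then accepts or rejects. This update is reversible for the joint law, and so is a refreshment of $v$ (Neklyudov et al., 2020). Our lower bound uses nothing else, so we take this as the definition.

**Definition 2.2.** A ***universal involutive sampler*** consists of a measurable space $Y$ and the following algorithms, each of which may evaluate $w$ and halts almost surely:

- an algorithm that draws $v\in Y$ from a law $K_w(x,\cdot)$;
- updates $G_1,\dots,G_r$ on $X\times Y$, each reversible for $\pi_w(x)K_w(x,dv)$, for every $w$.

A step applies $G_1,\dots,G_r$ in order. The ***cost*** $c(w)$ is one plus the expected number of evaluations used, in stationarity, by one draw from $K_w$ and one step. The ***mixing time*** $\tau(w)$ is the least $s\ge1$ such that, from every $x$ and with $v\sim K_w(x,\cdot)$, the law of the $X$-component after $s$ steps is within $1/4$ of $\pi_w$.

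Mixing times of samplers without auxiliary variables are defined in the same way.

The definition includes state-dependent mixtures, auxiliary directions, persistence and look-ahead. It includes NP-iMCMC, which coincides with iMCMC when the number of draws is fixed (Mak et al., 2022). If coins are implemented as signs of Gaussian draws, the magnitudes are auxiliary variables and the gradient of the weight vanishes almost everywhere. Hamiltonian samplers are thus included too.

## 3 One-way MCMC

### 3.1 Example: a cycle that is hard to run backwards

A universal sampler cannot assume that the density is random, or well behaved in any other way. We therefore need a function that is hard to invert for most tables $h$, yet exactly measure preserving for *all* of them.

**Lemma 3.1 (Regular one-way function).** *Let $k=10^6m$, and call the elements of $V=\{\pm1\}^k$ labels. There is a set $\Xi$ of seeds with $\log|\Xi|=O(m^2)$, and a subset $\Xi_0$ of sound seeds with $|\Xi_0|\ge(1-2^{-m})|\Xi|$, for which the following holds. Each table $h:[k]\times[2^{100m}]\to\{\pm1\}$ defines a map $f=f_h:\Xi\to V$, computed by reading $k$ entries of $h$, such that:*

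*(a) For every $h$, all labels have the same number of preimages.*

*(b) Fix $v\in V$ and let $h$ be uniformly random. An algorithm that reads at most $Q\le2^m$ entries of $h$ evaluates $f$ at a sound preimage of $v$ with probability at most $2Q\,2^{-m}$.*

Take as states a point $o$, the seeds, the labels, and further states whose weights encode $h$. Give $o$ the nominal weight $|\Xi|$, each seed the nominal weight $1$, and each label the nominal weight $|\Xi|/|V|$. Call a state *present* if $w$ equals its nominal weight there. The sampler stays put unless both $o$ and the current state are present. If they are, it moves as follows.

- From $o$, draw a uniform seed $\xi$. If $f(\xi)$ is absent, stay. Otherwise go to $\xi$ if it is present, and to $f(\xi)$ if it is not.
- From a seed $\xi$, go to $f(\xi)$ if that label is present.
- From a label, go to $o$.

Each seed whose label is present carries one unit of flow around a cycle. By (a), a present label receives exactly its own weight. So the sampler is universal, although a label has no cheap way to learn which seeds feed it, or whether they are present.

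This example has an expensive reversal but gives no speed-up, because a reversible sampler can move between $o$ and the labels directly. To remove this shortcut we nest the construction $m$ times. Each excursion from $o$ then becomes an in-order traversal of a binary tree of depth $m$. One-time signatures prevent a state of the traversal from producing the states that precede it.

### 3.2 State space

**Keys and signatures.** We use Lamport's (1979) scheme. The sets of secret keys, public keys and signatures are
$$\mathcal K=\Xi^{[m]\times\{0,1\}},\qquad \mathcal P=V^{[m]\times\{0,1\}},\qquad \mathcal S=(\Xi\times V)^m .$$
Let $F:\mathcal K\to\mathcal P$ apply $f$ to every entry. For a digest $\delta\in\{0,1\}^m$, put
$$\mathsf{sig}(\kappa,\delta)=\big(\kappa_{l,\delta_l},\,f(\kappa_{l,1-\delta_l})\big)_{l\in[m]} .$$
For $\sigma=(\xi_l,v_l)_{l\in[m]}$, let $\mathsf{rec}(\sigma,\delta)\in\mathcal P$ have entry $f(\xi_l)$ at $(l,\delta_l)$ and entry $v_l$ at $(l,1-\delta_l)$. Then $\mathsf{rec}(\mathsf{sig}(\kappa,\delta),\delta)=F(\kappa)$. Digests come from a second table $H:\mathcal P^2\to\{0,1\}^m$.

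**Stacks.** Let $Z$ be a set of $2^{5m/2}$ passwords. An *address* is a word $u\in\{0,1\}^j$ with $0\le j\le m$. A ***stack*** with address $u$ is any tuple
$$x=\big(z;\ (\sigma_1,s_1),\dots,(\sigma_j,s_j);\ \kappa\big),$$
where $z\in Z$, $\sigma_i\in\mathcal S$ and $\kappa\in\mathcal K$, with $s_i\in\mathcal K$ if $u_i=0$ and $s_i\in\mathcal P$ if $u_i=1$. These tuples form a product set $X_u$. The entry $s_i$ describes the sibling subtree at depth $i$. A stack holds the secret keys of siblings still to be visited, and only the public keys of those already passed.

Set $p_j(x)=F(\kappa)$. For $i=j,\dots,1$, define
$$\mu_i(x)=\begin{cases}(p_i(x),F(s_i))&\text{if }u_i=0,\\ (s_i,p_i(x))&\text{if }u_i=1,\end{cases}\qquad p_{i-1}(x)=\mathsf{rec}\big(\sigma_i,H(\mu_i(x))\big).$$
The *root* of $x$ is $p_0(x)$, and its *identifier* is $(p_0(x),z)$. Its *position* is $\mathrm{pos}(x)=\sum_i u_i2^{m-i}$.

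There are two operations on stacks.

- For $j<m$, $\mathsf{call}(x)$ draws independent uniform keys $\kappa',\kappa''$. It appends the frame $\big(\mathsf{sig}(\kappa,H(F\kappa',F\kappa'')),\,\kappa''\big)$ and replaces $\kappa$ by $\kappa'$. The new address is $u0$.
- For $u_i=0$, $\mathsf{ret}_i(x)=\big(z;(\sigma_1,s_1),\dots,(\sigma_{i-1},s_{i-1}),(\sigma_i,p_i(x));\,s_i\big)$. Its address is $u_1\cdots u_{i-1}1$.

**States.** A ***node*** is a stack whose address ends in $1$. There are $2^m-1$ such addresses, with positions $1,\dots,2^m-1$. Let $W=|X_{0^m}|$ and $\omega_u=W/|X_u|$. This is an integer, since $|V|$ divides $|\Xi|$. A node $x\in X_u$ has nominal weight $\omega(x)=\omega_u$. An extra state $o$ has $\omega(o)=W$.

An *atom* is a pair $(x,a)$, where $x$ is a node or $o$, and $a\in[\omega(x)]$. There are $E=2^mW$ atoms. Let $D=E^3$. Besides $h$ and $H$ we use *link tables* $\Lambda_j^+,\Lambda_j^-$ for $j\in[D]$. Each maps atoms to atoms or to a symbol $\bot$.

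The space $X$ consists of $o$, the nodes, and one *cell* for each table entry. We pad it with dummy cells to size $2^d$, so that $d=O(m^4)$. The possible values of an entry are numbered from $1$ to at most $E+1$. A cell of weight $e/((E+1)|X|)$ holds value number $e$, and a cell with any other weight holds value number $1$. Every target thus determines all the tables.

A node or $o$ is ***present*** if $w(x)=\omega(x)$, and *absent* otherwise. A stack is ***open*** if $\mathsf{ret}_i(x)$ is present for every $i$ with $u_i=0$. If $o$ is present, the ***active*** states are $o$ and the present open nodes. Otherwise no state is active.

### 3.3 Algorithm

> **Figure 1: One-way MCMC.** From the current state $x$, make one of three moves, each with probability $1/3$.
>
> **Advance.** If $x$ is not active, stay. Otherwise:
> 1. If $x=o$, draw $y$ uniformly from $X_\varnothing$. If $x$ is a node, set $y=x$.
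> 2. While the address of $y$ has length $j<m$: compute $y_0=\mathsf{call}(y)$ and $y_1=\mathsf{ret}_{j+1}(y_0)$. Set $y=y_0$ if $y_1$ is present, and $y=y_1$ otherwise.
> 3. If the address of $y$ is $1^m$, go to $o$. Otherwise go to $\mathsf{ret}_i(y)$, where $i$ is the index of the last $0$ in the address.
>
> **Link.** If $x$ is a cell or is absent, stay. Otherwise draw uniformly an atom $\alpha$ of $x$, an index $j\in[D]$ and a sign $\pm$. If $\alpha'=\Lambda_j^\pm(\alpha)$ is an atom of a present state $x'$ and $\Lambda_j^\mp(\alpha')=\alpha$, go to $x'$. If not, stay.
>
> **Reset.** Make a Metropolis–Hastings step. From $x\ne o$ propose $o$, and from $o$ propose a uniform other state.

A step makes $O(m^3)$ evaluations. It applies $f$ to $O(m^2)$ seeds and makes $O(m)$ other queries.

### 3.4 Correctness

Regularity of $f$ makes both stack operations preserve uniform measure, whatever the tables contain.

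**Lemma 3.2.** *For all tables $h$ and $H$, the operations $\mathsf{call}$ and $\mathsf{ret}_i$ send the uniform law on $X_u$ to the uniform law at the new address. Both preserve identifiers. Moreover, $\mathsf{ret}_i(\mathsf{call}(x))=\mathsf{ret}_i(x)$ whenever $u_i=0$, and $\mathsf{ret}_i(\mathsf{ret}_{i'}(x))=\mathsf{ret}_i(x)$ whenever $i<i'$ and $u_i=u_{i'}=0$.*

Consider the flow arriving at a stack $y$. If $y_1$ is present, this flow goes to the left subtree, and $y_1$ supplies the right subtree from its own mass. If $y_1$ is absent, the left subtree is not open and the arriving flow goes right. Either way, every open stack receives the same flow.

**Proposition 3.3 (Invariance).** *One-way MCMC is universal.*

## 4 Comparison with involutive samplers

### 4.1 Hard targets

Let $L=4^m$. Choose $h$ and $H$ uniformly at random. For each $p\in\mathcal P$, choose an independent uniform injection $z_p:\{\mathsf A,\mathsf B\}\times\mathbb Z_L\to Z$.

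A node is *sound* if all its seeds are sound. A sound node $x$ with identifier $(p,z_p(\mathsf A,g))$ has *type* $\mathsf A$ and *phase* $g+\mathrm{pos}(x)\in\mathbb Z_L$. Type $\mathsf B$ is defined likewise. Other nodes have no type. We form the following *classes*:

- $A_0$ consists of $o$ and the nodes of type $\mathsf A$ with even phase;
- $A_1$ consists of the nodes of type $\mathsf A$ with odd phase;
- $B_g$, for $g\in\mathbb Z_L$, consists of the nodes of type $\mathsf B$ with phase $g$.

For each class and each $j\in[D]$, choose an independent uniform permutation of the atoms of that class.

The target $w^{\mathsf A}$ gives nominal weight to the states of $A_0\cup A_1$. On their atoms, $\Lambda^+_j$ is the chosen permutation and $\Lambda^-_j$ is its inverse. Elsewhere both equal $\bot$. The cells encode $h$, $H$ and these link tables. All remaining states have weight $1/|X|$.

The target $w^{\mathsf{AB}}$ is defined in the same way, using the classes $B_g$ as well. It is needed only in the proof.

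### 4.2 The separation

**Theorem 4.1 (Separation).** *One-way MCMC is universal and makes $O(m^3)$ evaluations per step, on traces of length $O(m^4)$. For the random target $w^{\mathsf A}$:*

*(a) With probability at least $1-2^{-m}$, one-way MCMC has mixing time at most $100$.*

*(b) For every universal involutive sampler, with probability at least $1-2^{-m/40}$,*
$$\max\{c(w^{\mathsf A}),\,\tau(w^{\mathsf A})\}\ \ge\ 2^{m/40}.$$

For (a), a link move spreads the chain over its class, and an advance changes the class. For (b), we first reduce to a reversible sampler. With few evaluations it cannot tell whether it starts in $w^{\mathsf A}$ or in the $\mathsf B$-part of $w^{\mathsf{AB}}$. In the latter the phases lie on a long circle, and moving backwards along it requires a forged signature or a guessed password. Detailed balance then forbids moving forwards too. So the sampler almost never changes class, and on $w^{\mathsf A}$ it is trapped in $A_1$.

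**Remark 4.2.** Universality of the competitor is essential, since the proof uses its correctness on $w^{\mathsf{AB}}$. Its cost on $w^{\mathsf{AB}}$ is unrestricted. The theorem therefore also covers samplers that fall back on exhaustive computation when they detect an unusual target.

### 4.3 Reversing a sampler

An exponential separation needs a growing number of evaluations per step.

**Theorem 4.3 (Cost of time reversal).** *Let $P$ be a universal sampler on any finite set, making at most $q$ evaluations per step. There is a sampler $P^*$ with*
$$w(y)P_w^*(y,x)=w(x)P_w(x,y)\qquad\text{for all }w,x,y,$$
*that makes at most $1+q3^q$ expected evaluations from every state, on every target. For the sampler of Sec. 3.1, every such $P^*$ needs $2^{\Omega(q)}$ expected evaluations for some state and target.*

Suppose $P_w$ has mixing time $\tau$. Its conductance is then at least $1/(4\tau)$, and the spectral gap of a reversible chain is at least half its squared conductance (Levin and Peres, 2017). So $(P+P^*)/2$ is a reversible sampler with cost $O(q3^q)$ and spectral gap at least $1/(32\tau^2)$. For bounded $q$, this makes the argument of Sec. 1 rigorous.

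## 5 Related work and conclusion

**Involutive MCMC and its extensions.** Tierney (1998), Neklyudov et al. (2020), Andrieu et al. (2020) and Glatt-Holtz, Krometis and Mondaini (2023) show that known samplers have involutive representations. Mak et al. (2022) and Crăciun et al. (2026) treat programs of unbounded dimension. These works establish coverage and correctness. We know of no earlier superpolynomial separation between universal samplers and universal involutive samplers.

**Nonreversible samplers.** Diaconis, Holmes and Neal (2000) obtained a square-root speed-up by lifting. Chen et al. (1999), and Eberle and Lörler (2024) for diffusions, showed that lifting a reversible process cannot do essentially better. Thm. 4.1 is consistent with these bounds. A fast reversible chain exists for $w^{\mathsf A}$, but no universal reversible sampler can run one cheaply.

**Ingredients from elsewhere.** Lemma 3.1 builds on the search problem of Yamakawa and Zhandry (2022), and part (b) follows their list-recovery argument. Part (a) uses the fact that a low-degree weight has an instance-independent total over a code of large dual distance. This idea appears in covering-radius bounds (Tietäväinen, 1990) and in decoded quantum interferometry (Jordan et al., 2025). The correction from approximate to exact independence follows Alon, Goldreich and Mansour (2003). The tree of keys is a forward-secure certification tree (Merkle, 1987; Bellare and Miner, 1999). The walk in Thm. 4.3 is a fractional form of the involution principle of Garsia and Milne (1981).

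**Conclusion.** Involutive samplers can always be run backwards at no extra cost, and this property is a real restriction. Correctness for all targets does not imply it, and giving it up can turn exponential mixing time into constant mixing time. Our separation in mixing time is $2^{\Omega(q^{1/3})}$. We leave open whether $2^{\Omega(q)}$ is possible, and whether one-way dynamics help on natural models.

## References

- Alon, N., Goldreich, O. and Mansour, Y. Almost $k$-wise independence versus $k$-wise independence. *Information Processing Letters*, 2003.
- Andrieu, C., Lee, A. and Livingstone, S. A general perspective on the Metropolis–Hastings kernel. arXiv:2012.14881, 2020.
- Bellare, M. and Miner, S. A forward-secure digital signature scheme. *CRYPTO*, 1999.
- Chen, F., Lovász, L. and Pak, I. Lifting Markov chains to speed up mixing. *STOC*, 1999.
- Crăciun, M.-N., Ong, C.-H. L., Schrijvers, T. and Staton, S. LazyHMC: Hamiltonian Monte Carlo simulation for lazy, infinite dimensional probabilistic programs. arXiv:2608.08588, 2026.
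- Cusumano-Towner, M., Lew, A. K. and Mansinghka, V. K. Automating involutive MCMC using probabilistic and differentiable programming. arXiv preprint, 2020.
- Diaconis, P., Holmes, S. and Neal, R. M. Analysis of a nonreversible Markov chain sampler. *Annals of Applied Probability*, 2000.
- Eberle, A. and Lörler, F. Non-reversible lifts of reversible diffusion processes and relaxation times. arXiv preprint, 2024.
- Garsia, A. M. and Milne, S. C. A Rogers–Ramanujan bijection. *Journal of Combinatorial Theory A*, 1981.
- Glatt-Holtz, N., Krometis, J. and Mondaini, C. On the accept-reject mechanism for Metropolis–Hastings algorithms. *Annals of Applied Probability*, 2023.
- Jordan, S. P. et al. Optimization by decoded quantum interferometry. *Nature*, 2025.
- Lamport, L. Constructing digital signatures from a one-way function. SRI technical report, 1979.
- Levin, D. A. and Peres, Y. *Markov Chains and Mixing Times*, 2nd edition. AMS, 2017.
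- Mak, C., Zaiser, F. and Ong, L. Nonparametric involutive Markov chain Monte Carlo. *ICML*, 2022.
- Merkle, R. C. A digital signature based on a conventional encryption function. *CRYPTO*, 1987.
- Neklyudov, K., Welling, M., Egorov, E. and Vetrov, D. Involutive MCMC: a unifying framework. *ICML*, 2020.
- Tierney, L. A note on Metropolis–Hastings kernels for general state spaces. *Annals of Applied Probability*, 1998.
- Tietäväinen, A. An upper bound on the covering radius as a function of the dual distance. *IEEE Transactions on Information Theory*, 1990.
- Yamakawa, T. and Zhandry, M. Verifiable quantum advantage without structure. *FOCS*, 2022.

## Appendix A. The Regular One-Way Function

We prove Lemma 3.1. Put $t=100m$ and $N=2^t$, so that $k=10^4t\le N$.

### A.1 The code

A *word* is a pair $c=(i,b)\in[N]^k\times\{\pm1\}^k$. Its *entries* are the $k$ table locations $(j,i_j)$. For $J\subseteq[k]$ with $1\le|J|\le t$ and $\alpha\in[N]^J$, put
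$$\chi_{J,\alpha}(c)=\mathbf 1[i_J=\alpha]\prod_{j\in J}b_j .$$
Under the uniform law these functions have mean zero and are orthogonal, and $\mathbb E\chi_{J,\alpha}^2=N^{-|J|}$. There are at most $k^t$ sets $J$, and at most $N^{2t}$ functions.

A word is *heavy* for a set of table locations if at least $12t$ of its entries lie in that set. We claim that some list $C$ of $N^{5t}$ words has two properties.

- **(C1)** The average $\beta_{J,\alpha}$ of $\chi_{J,\alpha}$ over $C$ satisfies $|\beta_{J,\alpha}|\le N^{-2t-1}$ for all $J,\alpha$.
- **(C2)** For every set of $Q\le\sqrt N$ locations, at most $Q$ words of $C$ are heavy.

Draw the words independently and uniformly. By Hoeffding's inequality, (C1) fails with probability at most $2N^{2t}\exp(-N^{t-2}/2)$.

For (C2), fix a set with $Q_j$ locations in row $j$, where $\sum_jQ_j=Q\le\sqrt N$. A uniform word is heavy with probability at most
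$$\sum_{|J|=12t}\ \prod_{j\in J}\frac{Q_j}{N}\ \le\ (Q/N)^{12t}\ \le\ N^{-6t}.$$
So $Q$ or more words are heavy with probability at most $(N^{5t}N^{-6t})^Q=N^{-tQ}$. There are at most $N^{2Q}$ sets of size $Q$. Hence (C2) fails with probability at most $\sum_{Q\ge1}N^{-(t-2)Q}$. The two failure probabilities sum to less than one, and we fix such a list.

### A.2 Seeds

Draw a word $c$ as follows. With probability $1-1/N$, take a uniform member of $C$. Otherwise draw from the law whose density with respect to the uniform law is
$$1-(N-1)\sum_{J,\alpha}N^{|J|}\beta_{J,\alpha}\,\chi_{J,\alpha}(c).$$
For each $J$ only one $\alpha$ contributes, so by (C1) the sum has modulus at most $k^tN^tN^{-2t-1}\le1/N$. This is therefore a probability density. By orthogonality,
$$\mathbb E\,\chi_{J,\alpha}(c)=\Big(1-\frac1N\Big)\beta_{J,\alpha}-\frac{N-1}{N}\,\beta_{J,\alpha}=0. \tag{1}$$

Independently, draw $\zeta\in\{\pm1\}^k$ with probability proportional to $(\sum_j\zeta_j)^t$. This weight is nonnegative because $t$ is even.

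All probabilities involved are multiples of the reciprocal of the integer $N^{5t+1}(2N)^k\sum_\zeta(\sum_j\zeta_j)^t$. Let $\Xi$ be a set of this size, whose uniform element determines the branch taken, the word $c$ and the vector $\zeta$. Then $\log|\Xi|=O(t^2)$. Define
$$a_j(c)=b_j\,h(j,i_j),\qquad f_h(\xi)=\big(\zeta_j\,a_j(c)\big)_{j\in[k]} .$$

Call a seed sound if its word comes from the first branch and $|\sum_j\zeta_j|\ge25t$. For uniform signs, counting the index sequences in which every index that occurs does so exactly twice gives
$$\mathbb E_{\rm unif}\Big(\sum_j\zeta_j\Big)^t\ \ge\ (t-1)!!\ k(k-1)\cdots(k-t/2+1)\ \ge\ \Big(\frac{tk}{4e}\Big)^{t/2}.$$
Under our law, the event $|\sum_j\zeta_j|<25t$ thus has probability at most $(25t)^t(4e/(tk))^{t/2}=(e/4)^{t/2}\le2^{-t/4}$. The fraction of unsound seeds is at most $2^{-t}+2^{-t/4}\le2^{-m}$.

### A.3 Regularity

Fix $h$ and $v$. Given $c$, the probability that $f_h(\xi)=v$ is a constant multiple of $(\sum_jv_ja_j(c))^t$. This is a multilinear polynomial of degree at most $t$ in $a(c)$, and its constant term does not depend on $v$. Each nonconstant monomial has the form
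$$\prod_{j\in J}a_j(c)=\sum_{\alpha\in[N]^J}\chi_{J,\alpha}(c)\prod_{j\in J}h(j,\alpha_j),$$
which has mean zero by (1). So all labels are equally likely. This proves (a).

### A.4 One-wayness

List the words of $C$ in the order in which they become heavy for the set of entries read so far, breaking ties by a fixed rule. By (C2) there are at most $Q$ of them.

At the moment when the $r$th word $c$ becomes heavy, exactly $12t$ of its entries have been read. Given the past, its other entries are independent uniform signs. By Hoeffding's inequality, the conditional probability that $|\sum_jv_ja_j(c)|\ge25t$ is at most
$$2\exp\big(-(13t)^2/(2k)\big)\le2\cdot2^{-t/100}=2\cdot2^{-m}.$$
If the algorithm evaluates $f$ at a sound preimage of $v$, the word of that seed belongs to $C$ and is heavy. It also satisfies $|\sum_jv_ja_j(c)|=|\sum_j\zeta_j|\ge25t$. A union bound over $r$ proves (b). ∎

## Appendix B. Correctness and Mixing of One-Way MCMC

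### B.1 Proof of Lemma 3.2

By Lemma 3.1(a), $F$ sends uniform laws to uniform laws. For each fixed $\delta$, so do $\mathsf{sig}(\cdot,\delta)$ and $\mathsf{rec}(\cdot,\delta)$.

Let $x$ be uniform on $X_u$, with $|u|=j$. In $\mathsf{call}(x)$ the digest depends only on the new keys. The new signature is thus uniform given those keys and the retained coordinates. So $\mathsf{call}(x)$ is uniform.

The value $p_i(x)$ depends only on $\kappa$ and the frames after the $i$th. It is uniform on $\mathcal P$. Indeed, it equals either $F(\kappa)$ or $\mathsf{rec}(\sigma_{i+1},\delta)$ with $\delta$ independent of $\sigma_{i+1}$. The other coordinates of $\mathsf{ret}_i(x)$ are copied from $z$ and the first $i$ frames. So $\mathsf{ret}_i(x)$ is uniform.

We have $\mu_{j+1}(\mathsf{call}(x))=(F\kappa',F\kappa'')$, and hence $p_j(\mathsf{call}(x))=F(\kappa)=p_j(x)$. By the recursion, $\mathsf{call}$ preserves $p_0,\dots,p_j$. Similarly, $\mu_i(\mathsf{ret}_i(x))=(p_i(x),F(s_i))=\mu_i(x)$, so $\mathsf{ret}_i$ preserves $p_0,\dots,p_{i-1}$. The remaining claims follow, since $\mathsf{ret}_i(x)$ is determined by $z$, the first $i$ frames and $p_i(x)$. ∎

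### B.2 Proof of Proposition 3.3

Fix any target. The reset move is reversible. In the link move, each successful choice $(\alpha,j,\pm)$ carries flow $1/(2D)$, and so does the opposite choice $(\alpha',j,\mp)$. So this move is reversible too.

For the advance, we may assume that $o$ is present. Start mass $w(x)=\omega(x)$ at every active state. Let $\phi(y)$ be the total mass of the runs in which the loop variable takes the value $y$. We claim that
$$\phi(y)=\omega_u\,\mathbf 1[y\text{ is open}]\qquad\text{for all }y\in X_u. \tag{2}$$

For the empty address, all stacks are open and the mass $W$ of $o$ is spread uniformly, so (2) holds. Suppose it holds at $u$, with $|u|<m$. By Lemma 3.2, $y$ is open exactly when $y_1$ is open, and $y_1$ is a function of $y_0$. By preservation of uniform laws, the mass that computes a given $y_0$ is $\omega_{u0}\mathbf 1[y_1\text{ open}]$. The mass that computes a given $y_1$ is $\omega_{u1}\mathbf 1[y_1\text{ open}]$.

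The run continues at $y_0$ when $y_1$ is present. Also, $y_0$ is open exactly when $y_1$ is both open and present. This gives (2) at $u0$.

At $u1$, an open absent node receives mass $\omega_{u1}$ from the loop. An open present node receives none from the loop, but starts with that mass. A node that is not open has no mass of either kind. This gives (2) at $u1$.

Finally, a node $x$ with address $u1$ is reached in Step 3 only from stacks $y$ with address $u01\cdots1$ of length $m$. By Lemma 3.2, such a $y$ is open exactly when $x=\mathsf{ret}_{|u|+1}(y)$ is open and present. By (2) and preservation of uniform laws, $x$ receives $\omega(x)\mathbf 1[x\text{ active}]$. All stacks with address $1^m$ are open, so $o$ receives $W$. Each active state thus receives its own weight, and all other states stay put. ∎

### B.3 Masses of the classes

The *body* of an atom of a node is all of its data except the password. Let $\mathcal B$ be the set of bodies of atoms of sound nodes. This set does not depend on any random choice.

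A node contains at most $3m^2+2m$ seeds, so at least half of each $X_u$ is sound. Hence $|\mathcal B|\ge(2^m-1)W/(2|Z|)$. Each body occurs with exactly $L$ passwords of each type, one for each phase. So each type has total nominal weight
$$M=L|\mathcal B|\ \ge\ 2^{m/2}W/4. \tag{3}$$
The classes $A_0$, $A_1$ and $B_g$ have $M/2+W$, $M/2$ and $|\mathcal B|$ atoms respectively. In both targets, the cells and absent nodes have total weight at most $1$. In particular, $\pi_{w^{\mathsf A}}(A_1)\in[1/3,1/2]$.

### B.4 Proof of Theorem 4.1(a)

Let $E_0\le E$ be the number of atoms of $A_0$. Let $\mathcal E$ be the event that, for all atoms $\alpha,\alpha'$ of $A_0$, at least $D/(2E_0)$ indices $j$ satisfy $\Lambda_j^+(\alpha)=\alpha'$. By the Chernoff bound, $\mathcal E$ fails with probability at most $E^2\exp(-E^2/8)\le2^{-m}$. On $\mathcal E$, the law of a link move from any state of $A_0$ dominates $\frac12\pi(\cdot\mid A_0)$, where $\pi=\pi_{w^{\mathsf A}}$.

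We next show that every state moves into $A_0$ with probability at least $1/6$. From $A_0$, the link move stays in $A_0$. From a cell or an absent node, the reset move goes to $o$, since the current weight is at most $1/|X|$.

Now let $x\in A_1$. Each $\mathsf{ret}_i(x)$ is sound and has the identifier of $x$, so it is present. Thus $x$ is active. With probability at least $1-4m^22^{-m}\ge1/2$, all seeds drawn during an advance are sound. Then every $y_1$ is present, and the loop appends only zeros to the address. Step 3 goes either to $o$ or to a sound node with the same identifier and position $\mathrm{pos}(x)+1$. Both lie in $A_0$.

On $\mathcal E$, therefore, the law after two steps from any state dominates $\frac1{36}\pi(\cdot\mid A_0)$. By coupling, the distance to $\pi$ after $2s$ steps is at most $(35/36)^s$. This is less than $1/4$ for $s=50$. ∎

## Appendix C. The Lower Bound

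Let $R$ be a reversible sampler and let $1\le T\le2^{m/4}$. For the target $w^{\mathsf A}$, let $\gamma$ be the stationary probability that a step of $R$ starts in $A_1$ and ends outside it. Let $\theta$ be the stationary probability that the step makes more than $T$ evaluations. Throughout, $\eta$ denotes a quantity that is $O(2^{-m/4})$, uniformly in $R$ and $T$.

**Proposition C.1.** $\ \mathbb E\gamma\le3\,\mathbb E\theta+\eta$.

### C.1 Real and ideal experiments

We compare three *real experiments*:

1. target $w^{\mathsf A}$, starting node of type $\mathsf A$;
2. target $w^{\mathsf{AB}}$, starting node of type $\mathsf A$;
3. target $w^{\mathsf{AB}}$, starting node of type $\mathsf B$.

Each draws the target, draws a starting node of the stated type with probability $\omega(x)/M$, and runs $R$ once. A run *times out* if it attempts more than $T$ evaluations. A query *names* a node if it evaluates $w$ at that node, or at a link cell of one of its atoms.

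The *ideal experiment* has no types and no phases. It draws $h$ and $H$ uniformly and answers queries to their cells truthfully. It also answers truthfully at $o$ and at dummy cells. To *draw an atom*, it chooses a uniform body in $\mathcal B$ and an independent uniform password. The node so obtained *registers* its identifier. The rules are as follows.

- The starting node is obtained by drawing an atom.
- A node is treated as present exactly when it is sound and its identifier is registered.
- A link query on an atom of an absent node returns $\bot$.
- A link query $\Lambda_j^\pm(\alpha)$ on an atom of a present node, or of $o$, returns the recorded answer if there is one. Otherwise it draws an atom $\alpha'$, returns it, and records $\Lambda_j^\pm(\alpha)=\alpha'$ and $\Lambda_j^\mp(\alpha')=\alpha$.
- The run times out if it attempts more than $T$ evaluations, or if an identifier is registered twice.

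Each present state of the ideal run has an *origin*, either "start" or $o$, and an integer *height*. The starting node has origin "start" and height $0$. The state $o$ has origin $o$ and height $0$. A node drawn by a link query inherits the origin and height of the state whose atom was queried. A sound node $y$ whose identifier was registered by $x$ has the origin of $x$, and
$$\mathrm{height}(y)=\mathrm{height}(x)+\mathrm{pos}(y)-\mathrm{pos}(x).$$

**Lemma C.2.** *Each real experiment can be coupled with the ideal one so that the following holds, except with probability $\eta$. The sampler has the same input, coins and answers until it halts or times out. Nodes of origin $o$ have type $\mathsf A$. Nodes of origin "start" have the type of the starting node. Their phase is the starting phase plus their height, modulo $2$ for type $\mathsf A$ and modulo $L$ for type $\mathsf B$.*

*Proof.* First fix $h$, $H$ and the injections, and reveal the permutations only as they are queried. A new link answer is then uniform on the atoms of the relevant class, apart from at most $T$ atoms already used. Replace it by a uniform atom of a *node* of that class. By App. B.3, each replacement changes the law by $O(T/|\mathcal B|+W/M)$. By (3), and since $|\mathcal B|\ge2^{km}$, the total change is $O(T2^{-m/2})$.

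Such an atom can be generated in three stages. Choose a uniform body, with root $p$. Choose $g$ uniformly among the values that give an allowed phase. Read the password from $z_p$ at $g$ and the required type. The starting node is generated in the same way. We may now also reveal the injections only as needed. We stop the coupling if either of two events occurs.

The first is that a newly drawn body has the root of a node drawn or named earlier. The $m$ labels of $\sigma_1$ are uniform given the rest of the body. They appear in the root, at places determined by the rest of the body. So the root takes any given value with probability at most $2^{-km}$, and the event has probability $O(T^22^{-km})$. When the root $p$ is new, nothing about $z_p$ has been revealed. The password is then uniform and independent of the past, as in the ideal experiment.

The second is that a query names a sound node with an unregistered identifier $(p,z)$, and $z$ lies in the range of $z_p$. For such a query we reveal only whether $z$ lies in that range. Earlier steps have revealed at most one value of $z_p$ and excluded at most $T$ passwords. So the conditional probability is at most $2L/(|Z|-T-1)$. Summed over all queries, this is $O(T2^{-m/2})$.

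Until one of these events occurs, the answers follow the ideal rules. The claims about types and phases follow by induction on the queries. Links preserve classes, and sound nodes with the same identifier have the same type, with phases that differ by the difference of their positions. ∎

### C.2 Heights do not decrease

**Lemma C.3.** *In the ideal experiment, except with probability $\eta$, every present node named by a query has height in $[0,L/2)$.*

*Proof.* Draw in advance the $T+1$ bodies that the experiment might use. They are independent of $h$ and $H$. Call a label *bare* if it is a coordinate of one of these bodies, either in a signature or in an entry $s_i\in\mathcal P$. There are at most $3m^2(T+1)$ bare labels.

Condition on the bodies. The experiment computes the roots of at most $2T+1$ nodes. It therefore reads $O(Tm^3)$ entries of $h$ and $O(Tm)$ entries of $H$, including those requested by $R$. By Lemma 3.1(b) and a union bound, it evaluates $f$ at a sound preimage of a bare label with probability $O(T^2m^52^{-m})$. It reads two distinct entries of $H$ with equal values with probability $O(T^2m^22^{-m})$. Both bounds are $O(2^{-m/4})$. Assume that neither event occurs.

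Let $y$ be a sound named node whose identifier was registered by $x$. Let $u'$ and $u$ be the addresses of $y$ and $x$. We show that $\mathrm{pos}(y)\ge\mathrm{pos}(x)$.

Suppose that both stacks have an $i$th frame and that $p_{i-1}(y)=p_{i-1}(x)$. If the digests $H(\mu_i(y))$ and $H(\mu_i(x))$ differed in coordinate $l$, the $l$th seed of the $i$th signature of $y$ would map to the $l$th label of the $i$th signature of $x$. That label is bare, so the digests are equal. As no collision was read, $\mu_i(y)=\mu_i(x)$. If also $u_i=u_i'$, then $p_i(y)=p_i(x)$. Since $p_0(y)=p_0(x)$, this argument applies along the common prefix of the addresses, and at their first difference.

If $\mathrm{pos}(y)<\mathrm{pos}(x)$, there are two cases.

- The address $u'$ is a proper prefix of $u$. Put $j=|u'|$, so that $p_j(y)=p_j(x)$. Every entry of $p_j(y)$ is the image of a seed of $y$. But $p_j(x)$ contains the bare labels of the $(j+1)$th signature of $x$.
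- At the first difference $i$, we have $u'_i=0$ and $u_i=1$. Then $\mu_i(y)=\mu_i(x)$ shows that $p_i(y)$ equals the entry $s_i$ of $x$, which consists of bare labels. But at least half of the entries of $p_i(y)$ are images of seeds of $y$.

Both cases give a sound preimage of a bare label, which is a contradiction.

A height is thus a sum of at most $T+1$ position differences, each in $[0,2^m)$. Finally, $(T+1)2^m<L/2$. ∎

### C.3 Proof of Proposition C.1

Recall that $R$ evaluates $w$ at its output. In the ideal experiment, define three probabilities:

- $p_\infty$: the run times out;
- $p_+$: the output is a present node of origin "start" with positive height;
- $p_{\rm out}$: the run halts, and its output is not a present node of origin "start".

We use Lemmas C.2 and C.3 to transfer these events to the real experiments. Write $B=\bigcup_gB_g$.

Consider experiment 3. Call a move within $B$ *forward* if its phase increment lies in $\{1,\dots,L/2-1\}$. Call it *backward* if the opposite move is forward. Detailed balance for $w^{\mathsf{AB}}$ makes forward and backward moves equally likely. A forward move has probability at least $p_+-\eta$. A backward move has probability at most $p_\infty+\eta$. Hence
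$$p_+\le p_\infty+\eta. \tag{4}$$

In the same experiment, the sampler leaves $B$ with probability at least $p_{\rm out}-\eta$. The expected flow out of $B$ is thus at least $M(p_{\rm out}-\eta)$, and it equals the expected flow into $B$. In experiment 2, the sampler enters $B$ with probability at most $p_\infty+\eta$. The states with no type have total weight at most $W+1$. So the expected inflow is at most $M(p_\infty+\eta)+W+1$. By (3),
$$p_{\rm out}\le p_\infty+\eta. \tag{5}$$

In experiment 1, an output of origin "start" and height $0$ lies in the class of the starting node. The total weight of $w^{\mathsf A}$ is at least $M$. Together with (4) and (5), this gives
$$\mathbb E\gamma\le p_++p_{\rm out}+p_\infty+\eta\le3p_\infty+\eta .$$
The total weight is also at most $M+W+1$. So experiment 1 times out with probability at most $\mathbb E\theta+\eta$, and $p_\infty\le\mathbb E\theta+\eta$. ∎

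### C.4 Proof of Theorem 4.1(b)

**Reduction to a reversible sampler.** Given a universal involutive sampler, define $R$ as follows. Draw $v\sim K_w(x,\cdot)$. With equal probability, apply $G_1,\dots,G_r$ in this order or in the opposite order. Return the $X$-component.

The two orders are time reversals of each other, so $R$ is reversible. In stationarity every update is run from the joint law, so the two orders have the same expected cost. Thus $R$ makes at most $c(w)+2\le3c(w)$ expected evaluations.

In stationarity, the flow out of a set equals the flow into it. So $R$ and the involutive sampler have the same value of $\gamma$.

Start the involutive sampler from the joint law conditioned on $x\in A_1$. After $s$ steps it is outside $A_1$ with probability at most $s\gamma/\pi(A_1)\le3s\gamma$. At $s=\tau(w^{\mathsf A})$ this probability is at least $1/4$, by convexity of total variation and because $\pi(A_1)\le1/2$. Hence
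$$\tau(w^{\mathsf A})\ge\frac1{12\gamma}. \tag{6}$$

**From expectation to high probability.** Let $n=\lfloor2^{m/15}\rfloor$. Define a sampler $R'$ that first performs $n$ independent trials. Each trial runs one-way MCMC from $o$ for $100m$ steps, and then runs $R$ from the resulting state for at most $n^2$ evaluations. If $R$ halts in every trial, $R'$ applies $R$ to its own input. Otherwise it stays put.

The probability $\rho$ of passing the trials depends on $w$ but not on the input. So $R'_w=\rho R_w+(1-\rho)I$, and $R'$ is reversible.

Let $\vartheta$ be the stationary probability that $R$ makes more than $n^2$ evaluations on $w^{\mathsf A}$. On the event $\mathcal E$ of App. B.4, each trial starts $R$ from a law within $4^{-m}$ of stationarity. Therefore
$$|\rho-(1-\vartheta)^n|\le n4^{-m}.$$
The trials use at most $n(n^2+O(m^4))$ evaluations. Take $T=2n^3\le2^{m/4}$. On $\mathcal E$, the stationary probability that $R'$ exceeds $T$ evaluations is at most $\rho\vartheta\le1/n+n4^{-m}$. Prop. C.1, applied to $R'$, gives
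$$\mathbb E[\rho\gamma]\le3/n+\eta\le4/n .$$

By Markov's inequality, with probability at least $1-4n^{-1/2}-2^{-m}\ge1-2^{-m/40}$, both $\mathcal E$ and $\rho\gamma\le n^{-1/2}$ hold. Assume that they do.

If $c(w^{\mathsf A})>n/12$, we are done. Otherwise $R$ makes at most $n/4$ expected evaluations, so $\vartheta\le1/(4n)$ and $\rho\ge1/2$. Then $\gamma\le2n^{-1/2}$, and (6) gives $\tau(w^{\mathsf A})\ge n^{1/2}/24\ge2^{m/40}$. ∎

## Appendix D. The Cost of Time Reversal

### D.1 Upper bound

Fix the current state $y$ and evaluate $w(y)$. A *term* is a pair $e=(x,S)$, where $x\in X$, $S\subseteq X\setminus\{y\}$ and $|S|\le q$. Put
$$\lambda_e(w)=\frac{w(x)}{w(y)}\,\Pr\big[\text{from }x,\ P\text{ returns }y\text{ and the points other than }y\text{ that it evaluates are exactly }S\big].$$
This depends only on the values of $w$ on $S\cup\{y\}$. Universality says that
$$\sum_e\lambda_e(w')=1\qquad\text{for every target }w'. \tag{7}$$
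It suffices to draw a term with probability $\lambda_e(w)$ and return its first component.

For $U'\subseteq X\setminus\{y\}$, let $w^{U'}$ agree with $w$ on $U'\cup\{y\}$ and equal $1$ elsewhere. We build a weighted directed multigraph. Its vertices are the terms, the sets $U\subseteq X\setminus\{y\}$ of size at most $q$, and a sink. Its arcs are as follows.

- For each $e=(x,S)$ and each $U'\subseteq U\subseteq S$, there is an arc of weight $\lambda_e(w^{U'})$. It goes from $U$ to $e$ if $|U\setminus U'|$ is even, and from $e$ to $U$ otherwise. We call these arcs *internal*.
- There is an arc of weight $\lambda_e(w)$ from each term $e$ to the sink.
- There is an arc of weight $1$ from the sink to $\varnothing$.

These weights form a circulation. The net internal inflow at $e$ is
$$\sum_{U'\subseteq S}\lambda_e(w^{U'})\sum_{U:\,U'\subseteq U\subseteq S}(-1)^{|U\setminus U'|}=\lambda_e(w^S)=\lambda_e(w).$$
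The net internal outflow at $U$ is
$$\sum_{e:\,S\supseteq U}\ \sum_{U'\subseteq U}(-1)^{|U\setminus U'|}\lambda_e(w^{U'}).$$
If $S\not\supseteq U$, the inner sum vanishes, because $\lambda_e$ ignores some point of $U$. We may therefore sum over all terms. By (7), the result is $\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}=\mathbf 1[U=\varnothing]$. The sink is balanced by (7) as well.

Start a walk at $\varnothing$, choose outgoing arcs in proportion to their weights, and stop at the sink. Ignoring arcs of weight zero, the component of the sink in a finite circulation is strongly connected, and the weights give its stationary flow. The flow through the sink is $1$. By the cycle formula for stationary measures, the expected number of traversals of each arc in this component equals its weight. In particular, the walk enters the sink from $e$ with probability $\lambda_e(w)$.

To simulate the walk, evaluate $w$ on $S$ at each visit to a term $(x,S)$. This determines the weights of the arcs leaving that term, and of those leaving the next set $U\subseteq S$. The arcs leaving $\varnothing$ need only $w(y)$.

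It remains to bound the expected number of visits to terms. Let $\mathbf U$ contain each point of $X\setminus\{y\}$ independently with probability $1/3$. The total weight of the internal arcs is
$$\sum_e\sum_{U'\subseteq S}2^{|S\setminus U'|}\lambda_e(w^{U'})=\sum_e3^{|S|}\,\mathbb E\lambda_e(w^{\mathbf U})\le3^q,$$
by (7). So the walk makes at most $1+q3^q$ expected evaluations.

### D.2 Lower bound

The sampler of Sec. 3.1 makes at most $q=k+3=\Theta(m)$ evaluations. Take the target in which $o$, all seeds and all labels are present, with $h$ uniformly random. From a label $v$, the reversal returns a uniform preimage of $v$. If $v$ is uniform, this preimage is a uniform seed by Lemma 3.1(a). It is therefore sound with probability at least $3/4$.

Suppose that a simulation of the reversal makes at most $c$ expected evaluations from every state, on every target. Stop it after $4c$ evaluations and evaluate $f$ at its output. By Markov's inequality, this finds a sound preimage of $v$ with probability at least $1/2$, after reading at most $4c+k$ entries of $h$. Lemma 3.1(b) forces $4c+k\ge2^m/4$. Hence $c=2^{\Omega(q)}$, which completes the proof of Thm. 4.3. ∎
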